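\documentclass[12pt,draftcls,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\opS}{\mathsf{S}}
\newcommand{\opA}{\mathsf{A}}
\newtheorem{theor}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{cor}{Corollary}

\title{How Many Servers per Queue? Existence of Delay-Optimal Assignments in Queueing Systems with Random Connectivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ statistically identical queues that share $K$ randomly connected servers in slotted time. A policy that stochastically minimizes all monotone, Schur-convex costs of the queue lengths is known to exist in two cases: when a queue may use one server per slot, and when it may use any number. We determine what happens in between. For i.i.d.\ Bernoulli arrivals and connectivities, and a limit of $b$ servers per queue, such a policy exists for all parameter values if and only if $b\in\{1,K-1,K\}$. We also allow an arbitrary constraint on the sets of servers that a queue may use together. An optimal policy then exists for all independent, symmetrically connected servers if and only if the servers split into bands and a queue may use one server in each band. In all positive cases, a generalization of Maximum Weighted Matching is optimal. The proof rests on a chain-counting inequality on the hypercube, which takes the place of dynamic coupling. Finally, we show that with dependent servers, balancing the queues can fail to minimize even the long-run average delay of a symmetric system.
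\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{wireless} terminal can usually occupy some, but not all, of the available channels at once. It may have a fixed number of radios, or one radio for each frequency band. A scheduler must respect this limit while it reacts to backlogs and to channels that come and go. When users are statistically identical, the natural rule is to keep their queues as equal as the channels permit.

In this paper, we ask which limits make that rule exactly delay-optimal. We work in the standard multi-queue, multi-server (MQMS) model, in which users are queues, channels are servers, and each queue--server link is randomly on or off in each slot. One might expect the limit to be irrelevant, because balancing is optimal under both the tightest limit and the loosest. It turns out that most limits admit no optimal policy at all, and we identify those that do.

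\subsection{Related Work and Our Contributions}
Tassiulas and Ephremides \cite{TE} proved that serving the longest connected queue is stochastically optimal in a symmetric single-server system. Ganti, Modiano and Tsitsiklis \cite{GMT} extended this to a bank of servers, to which a queue is connected either completely or not at all.

For individually connected servers, Halabian, Lambadaris, Viniotis and Lung \cite{HLVL} distinguish two models. In \emph{MQMS-Type1}, a queue may use any number of servers in a slot. For this model, Kittipiyakul and Javidi \cite{KJ} proved that a balancing policy minimizes the expected cost of two queues. Al-Zubaidy, Lambadaris and Viniotis \cite{ALV} obtained the stochastic optimality of most balancing policies for any number of queues with i.i.d.\ Bernoulli links. In \emph{MQMS-Type2}, a queue may use only one server. The main theorem of \cite{HLVL}, which is our starting point, is that Maximum Weighted Matching (MWM) is stochastically optimal in this model.

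Other work on random connectivities gives order-optimal, large-deviation or heavy-traffic guarantees \cite{Neely,Ji,ES,XSRG}. We know of no exact optimality result, positive or negative, for the limits between Type1 and Type2. Our contributions are the following.

First, we prove that a Maximum Weighted Assignment (MWA) policy is delay-optimal whenever the servers are divided into bands and a queue may use one server per band (Theorem~\ref{th:band}). With i.i.d.\ links, the cases of one band and of $K$ bands are the theorems of \cite{HLVL} and \cite{ALV}. Second, we prove that no other constraint admits an optimal policy for all independent, symmetrically connected servers (Theorem~\ref{th:conv}). Third, we settle the case of i.i.d.\ Bernoulli links with at most $b$ servers per queue. Exactly one intermediate value, $b=K-1$, preserves optimality (Theorems~\ref{th:cap} and~\ref{th:capneg}). Fourth, we show that symmetry among the queues is not sufficient by itself, even for the average delay of a Type1 system (Theorem~\ref{th:dep}). The method also applies to the routing of batches of packets (Corollary~\ref{cor:route}).

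We borrow two ideas. The existence of a most balanced point in a polymatroid is classical; see Tamir \cite{Tamir}. Comparing two levels of the hypercube by counting the chains between them is in the spirit of Lubell's proof of Sperner's theorem \cite{Lubell}. The main new step is Lemma~\ref{l:swap}, which brings such a count to bear on the scheduling problem.

Section~\ref{s:model} describes the model and Section~\ref{s:mwa} defines the MWA policy. Section~\ref{s:opt} contains the optimality theorems and Section~\ref{s:neg} the negative results. Section~\ref{s:conc} concludes. The longer proofs are in the appendices.

\section{Model Description}\label{s:model}
Vectors and matrices are in boldface, and $\mat e_n$ is the $n$th unit vector. We write $x(B)=\sum_{n\in B}x_n$, and $|\mat x|$ for the sum of all entries of $\mat x$.

The queues are $\mathcal N=\{1,\dots,N\}$ and the servers are $\mathcal K=\{1,\dots,K\}$. In slot $t$, queue $n$ is linked to server $k$ if $C_{n,k}(t)=1$, and is not if $C_{n,k}(t)=0$. The $N\times K$ matrices $\mat C(1),\mat C(2),\dots$ are independent copies of a random matrix $\mat C$. For a sample value $\mat c$, let $\Gamma_n=\{k:c_{n,k}=1\}$. The arrivals $A_n(t)$ are i.i.d.\ Bernoulli with parameter $\lambda$ and are independent of the links.

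We say that the \emph{links are i.i.d.} if the entries of $\mat C$ are independent Bernoulli variables with a common parameter $p$. More generally, the \emph{servers are independent and symmetric} if the columns of $\mat C$ are independent and the law of each column is invariant under permutations of the queues.

\begin{defin}
An \emph{access constraint} is a family $\mathcal J$ of subsets of $\mathcal K$ that contains all singletons and is closed under taking subsets. Its members are the sets of servers that one queue may use in one slot.
\begin{itemize}
\item The \emph{cap} $b$, where $1\le b\le K$, is the family of all sets of size at most $b$.
\item A \emph{band constraint} is given by a partition of $\mathcal K$ into bands $\mathcal K_1,\dots,\mathcal K_m$. It is the family of all sets with at most one server in each band.
\end{itemize}
\end{defin}
Thus Type2 is the cap $1$, or a single band. Type1 is the cap $K$, or $K$ bands of size one.

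\subsection{Server Assignment Policies and Delay Optimality}
An \emph{assignment} consists of pairwise disjoint sets $J_n\in\mathcal J$ with $J_n\subseteq\Gamma_n$. Its \emph{service vector} is $\mat s=(|J_1|,\dots,|J_N|)$, and $\mathcal S(\mat c)$ denotes the set of service vectors. In slot $t$, a policy observes the past and $\mat C(t)$, and chooses $\mat S(t)\in\mathcal S(\mat C(t))$, possibly at random. From a given initial state, the queue lengths evolve as
\[
\mat X(t)=\big(\mat X(t-1)-\mat S(t)\big)^++\mat A(t).
\]

We use the optimality criterion of \cite{GMT,HLVL}. For $\mat x,\mat y\in\Z_+^N$, write $\mat y\preceq\mat x$ if $\mat y$ can be reached from $\mat x$ by a sequence of the following operations:
\begin{itemize}
\item[\textbf{D1}:] decrease some entries;
\item[\textbf{D2}:] exchange two entries;
\item[\textbf{D3}:] move one unit from an entry to another that is smaller by at least two.
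\end{itemize}
Let $\mathcal F$ be the class of real functions on $\Z_+^N$ that are nondecreasing for $\preceq$. It contains $|\mat x|$, $\max_n x_n$ and $\sum_n x_n^2$.

\begin{defin}
A policy is \emph{delay-optimal} if it minimizes $\Pr(f(\mat X(t))>\theta)$ among all policies, simultaneously for all $f\in\mathcal F$, $t\ge1$ and $\theta\in\mathbb R$.
\end{defin}
The class $\mathcal F$ contains $\ind{f>\theta}$ whenever it contains $f$, and $\mat X(t)$ takes finitely many values. Hence it is equivalent to require that the policy minimize $\E f(\mat X(t))$ for all $f\in\mathcal F$ and all $t$.

\section{Maximum Weighted Assignment (MWA) Policy}\label{s:mwa}
Give the packets of a queue of length $x$ the weights $x,x-1,\dots,1$, in order of service. In state $\mat x$, with connectivity $\mat c$, consider the problem of removing the largest total weight:
\begin{equation}\label{e:mwa}
\max_{\mat s\in\mathcal S(\mat c)}\ W(\mat x,\mat s),\qquad
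W(\mat x,\mat s)=\sum_{n=1}^N\sum_{i=0}^{s_n-1}(x_n-i)^+ .
\end{equation}

\begin{defin}
An \emph{MWA policy} is a policy that solves \eqref{e:mwa} in every slot, with $\mat x=\mat X(t-1)$ and $\mat c=\mat C(t)$. Ties may be broken arbitrarily.
\end{defin}

For Type2 we have $W=\sum_n x_ns_n$, so MWA is MWM. For a band constraint, \eqref{e:mwa} is a maximum-profit flow problem with unit capacities. The source is joined to queue $n$ by $m$ parallel arcs with profits $(x_n-i)^+$, $0\le i<m$. Queue $n$ is joined to a node $(n,j)$ for each band $j$, this node to the servers in $\Gamma_n\cap\mathcal K_j$, and each server to the sink. For the cap $b$, use $b$ parallel arcs and join each queue directly to its servers. In both cases an MWA decision takes polynomial time and requires no knowledge of the statistics.

\section{Delay Optimality of MWA Policy}\label{s:opt}

\subsection{Outline of the Proof}
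We first show that MWA leaves the most balanced vector available in the current slot (Lemma~\ref{l:bal}). The main task is to show that a more balanced vector is also a better starting point for the next slot.

For Type2 this holds for each connectivity matrix separately. It fails once a queue may use two servers. For example, if two servers are linked to queue 1 only, then $(2,2)$ becomes $(0,2)$, whereas the less balanced $(3,1)$ becomes $(1,1)$. One could try to exchange the remaining links of the two queues at the moment when their order would reverse. However, the servers used up to that moment depend on the whole matrix, so the exchange need not preserve the law of $\mat C$.

We therefore average over all $2^m$ ways of exchanging the links of the two queues band by band. The outcome is governed by one integer-valued function on the $m$-dimensional cube. Lemma~\ref{l:cube} compares its level sets, and Lemma~\ref{l:swap} deduces that balance is beneficial on average. An induction over time then gives Theorems~\ref{th:band} and~\ref{th:cap}.

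\subsection{Background on Majorization and Polymatroids}
For $\mat x\in\Z^N$, let $\mat z(\mat x)$ be the sequence
\[
z_\ell(\mat x)=\sum_n(x_n-\ell)^+,\qquad \ell=0,1,2,\dots
\]
Sequences are compared entrywise. The next lemma is a standard description of weak majorization; a proof is included in Appendix~\ref{a:bal}.

\begin{lem}\label{l:order}
For $\mat x,\mat y\in\Z_+^N$, we have $\mat y\preceq\mat x$ if and only if $\mat z(\mat y)\le\mat z(\mat x)$.
\end{lem}

We use this criterion to extend $\preceq$ to $\Z^N$. Note that $\mat z(\mat x^+)=\mat z(\mat x)$.

A \emph{rank function} on a finite set $V$ is an integer-valued, nondecreasing, submodular set function $\rho$ with $\rho(\emptyset)=0$. It is a \emph{matroid} rank function if all singletons have rank at most one. Put
\[
P(\rho)=\{\mat s\in\Z_+^V: s(B)\le\rho(B)\text{ for all }B\subseteq V\}.
\]
We need the following classical facts \cite[Chs.~22, 44, 46]{Schrijver}.
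\begin{itemize}
\item[(F1)] We have $\rho(B)=\max\{s(B):\mat s\in P(\rho)\}$. For $\mat y\in\Z_+^V$, the set $\{\mat s\in P(\rho):\mat s\le\mat y\}$ equals $P(\rho')$ for some rank function $\rho'$, and each of its maximal elements has sum $\min_B[\rho(B)+y(V\setminus B)]$.
\item[(F2)] For any two rank functions, $P(\rho+\rho')=P(\rho)+P(\rho')$.
\item[(F3)] (Hall's theorem.) Disjoint sets $J_n\subseteq\Gamma_n$ of sizes $s_n$ exist if and only if $\mat s\in P(\rho)$, where $\rho$ is the rank function $\rho(B)=|\bigcup_{n\in B}\Gamma_n|$.
\end{itemize}
By (F3) and (F1), under a cap we have $\mathcal S(\mat c)=P(\rho_{\mat c})$, where the rank $\rho_{\mat c}(B)$ is the largest number of servers that the queues in $B$ can use together. This remains true if the cap depends on the queue. By (F2), it is also true for a band constraint. In that case $\rho_{\mat c}=\sum_j\rho_j$, where the matroid rank $\rho_j(B)$ is the size of a maximum matching between $B$ and $\mathcal K_j$.

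\subsection{Equivalence of Queue Length Balancing and Maximum Weighted Assignment}
For a rank function $\rho$ on $\mathcal N$ and $\mat x\in\Z_+^N$, define the sequence $\mat Z(\mat x,\rho)$ by
\begin{equation}\label{e:Z}
Z_\ell(\mat x,\rho)=\max_{B\subseteq\mathcal N}\big[x(B)-\ell|B|-\rho(B)\big],\qquad\ell\ge0 .
\end{equation}

\begin{lem}\label{l:bal}
Every $\mat s\in P(\rho)$ satisfies $\mat z(\mat x-\mat s)\ge\mat Z(\mat x,\rho)$. Equality holds if and only if $\mat s$ maximizes $W(\mat x,\cdot)$ over $P(\rho)$.
\end{lem}

The proof is in Appendix~\ref{a:bal}. By Lemmas~\ref{l:order} and~\ref{l:bal}, under a cap or a band constraint, an MWA decision minimizes $f((\mat x-\mat s)^+)$ for all $f\in\mathcal F$ at once.

\subsection{Exchanging the Links of Two Queues}
Let $\Omega=\{1,2\}^m$. For $\omega\in\Omega$, let $\omega^j$ be the point obtained by changing coordinate $j$, and let $\bar\omega$ be the point obtained by changing all coordinates.

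\begin{lem}\label{l:cube}
Let $\sigma\in\Z$ and $\Psi:\Omega\to\Z$. Suppose that $|\Psi(\omega^j)-\Psi(\omega)|\le1$ for all $\omega$ and $j$, and that
\begin{equation}\label{e:drift}
\sum_{j=1}^m\big(\Psi(\omega^j)-\Psi(\omega)\big)\ \ge\ \sigma-2\Psi(\omega)\qquad\text{for all }\omega .
\end{equation}
Let $\nu_v$ be the number of points at which $\Psi=v$. If $v<w$ and $v+w<\sigma$, then $\nu_v\le\nu_w$, and the inequality is strict when $\nu_v>0$.
\end{lem}

To apply this lemma, we split each of queues 1 and 2 into $m$ \emph{ports}, each able to receive one unit of service. Let $\mathcal P=\{1,\dots,m\}\times\{1,2\}$. Let $\hat\rho$ be a rank function on $\mathcal P\cup\{3,\dots,N\}$ with $\hat\rho(\{e\})\le1$ for all $e\in\mathcal P$. A point $\omega$ gives the ports
\[
T(\omega)=\{(j,\omega_j):1\le j\le m\}
\]
to queue 1, and the remaining ports $T(\bar\omega)$ to queue 2. This defines a rank function $\rho_\omega$ on $\mathcal N$: to evaluate $\rho_\omega(B)$, replace the element $1$ of $B$ by $T(\omega)$ and the element $2$ by $T(\bar\omega)$, when they are present, and apply $\hat\rho$.

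We compare two states that differ by an operation \textbf{D3}:
\begin{equation}\label{e:pair}
\mat x=(a,a',x_3,\dots,x_N),\qquad \hat{\mat x}=(a+1,a'-1,x_3,\dots,x_N),\qquad a\ge a'\ge1 .
\end{equation}
An \emph{increasing set} is an upward closed subset $\mathcal U$ of the finitely supported sequences of nonnegative integers.

\begin{lem}\label{l:swap}
Let $\mathcal U$ be an increasing set, and put
\[
\delta(\omega)=\ind{\mat Z(\hat{\mat x},\rho_\omega)\in\mathcal U}-\ind{\mat Z(\mat x,\rho_\omega)\in\mathcal U}.
\]
\begin{itemize}
\item[(a)] We have $\sum_\omega\delta(\omega)\ge0$.
\item[(b)] If $\delta(\omega)=1$ for some $\omega$, then $\sum_\omega\delta(\omega)>0$.
\item[(c)] If some $\omega^\circ$ satisfies $\rho_{\omega^\circ}(\{2\})=0$ and $\mat Z(\mat x,\rho_{\omega^\circ})\notin\mathcal U$, then $\delta(\omega)\ge0$ for all $\omega$.
\end{itemize}
\end{lem}

Both lemmas are proved in Appendix~\ref{a:swap}. Part (a) suffices for bands. Parts (b) and (c) are needed for the cap $K-1$.

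\subsection{Delay Optimality of MWA}
Define the service and arrival operators by
\[
(\opS f)(\mat x)=\E\min_{\mat s\in\mathcal S(\mat C)}f\big((\mat x-\mat s)^+\big),\qquad
(\opA f)(\mat x)=\E f(\mat x+\mat A(1)).
\]
We wish to show that they map $\mathcal F$ into itself. Consider a cap or a band constraint, and suppose that the law of $\mat C$ is invariant under row permutations. For $f\in\mathcal F$, the function $\opS f$ is then monotone under \textbf{D1} and invariant under \textbf{D2}. For \textbf{D3}, it suffices to prove that
\begin{equation}\label{e:goal}
\Pr\big(\mat Z(\mat x,\rho_{\mat C})\in\mathcal U\big)\le\Pr\big(\mat Z(\hat{\mat x},\rho_{\mat C})\in\mathcal U\big)
\end{equation}
for all pairs \eqref{e:pair} and all increasing sets $\mathcal U$. Indeed, let $\mathcal U$ be the increasing set generated by $\{\mat z(\mat y):f(\mat y)>\theta\}$. By Lemmas~\ref{l:order} and~\ref{l:bal}, the minimum in the definition of $\opS f$ exceeds $\theta$ exactly when $\mat Z(\mat x,\rho_{\mat C})\in\mathcal U$.

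For a band constraint, call $\mat C$ \emph{band-symmetric} if its law is unchanged when the rows of the submatrix belonging to any one band are permuted. This holds for independent and symmetric servers. It also holds when the bands are independent server banks as in \cite{GMT}, and when all $NK$ entries are exchangeable.

\begin{lem}\label{l:band}
Under a band constraint with band-symmetric connectivities, $\opS$ maps $\mathcal F$ into $\mathcal F$.
\end{lem}

\begin{lem}\label{l:cap}
Under the cap $K-1$ with i.i.d.\ links, $\opS$ maps $\mathcal F$ into $\mathcal F$.
\end{lem}

The proofs are in Appendix~\ref{a:pres}. We can now prove the main result.

\begin{theor}\label{th:band}
Under a band constraint with band-symmetric connectivities, every MWA policy is delay-optimal, for all $N$, all $\lambda$ and all initial states.
\end{theor}

\begin{IEEEproof}
We first check that $\opA$ preserves $\mathcal F$. Consider an auxiliary system with one band of $N$ servers. Queue $n$ is linked to all of them if $A_n(1)=0$, and to none otherwise. This system is band-symmetric. If $\opS'$ is its service operator and $f\in\mathcal F$, then $(\opA f)(\mat x)=(\opS' f)(\mat x+(1,\dots,1))$. Adding $(1,\dots,1)$ preserves $\preceq$, so $\opA f\in\mathcal F$ by Lemma~\ref{l:band}.

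For any policy and any $f\in\mathcal F$,
\[
\E\big[f(\mat X(t))\mid\text{history up to slot }t-1\big]\ \ge\ (\opS\opA f)(\mat X(t-1)).
\]
Since $\opA f\in\mathcal F$, Lemma~\ref{l:bal} gives equality for an MWA policy. By Lemma~\ref{l:band}, $\opS\opA f\in\mathcal F$, so we may iterate. We obtain $\E f(\mat X(t))\ge((\opS\opA)^tf)(\mat X(0))$, with equality for every MWA policy.
\end{IEEEproof}

\begin{theor}\label{th:cap}
With i.i.d.\ links and a cap $b\in\{1,K-1,K\}$, every MWA policy is delay-optimal, for all $N$, $p$, $\lambda$ and all initial states.
\end{theor}

\begin{IEEEproof}
The caps $1$ and $K$ are band constraints. For $b=K-1$, repeat the second paragraph of the preceding proof with Lemma~\ref{l:cap} in place of Lemma~\ref{l:band}.
\end{IEEEproof}

\subsection{Extensions}
\subsubsection{General matroids}
The proofs of Lemma~\ref{l:band} and Theorem~\ref{th:band} use the links only through $\rho_1,\dots,\rho_m$. They therefore apply to the service set $P(\rho_1+\dots+\rho_m)$ for any random matroid rank functions whose joint law is unchanged when the queues are relabeled in any one of them.

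\subsubsection{Routing of batches}
Replace the Bernoulli arrivals as follows. After service in each slot, $M$ packets arrive, and packet $j$ may join any queue in a random nonempty set $D_j$. These sets are independent of each other, of the links and of the past. Each has a fixed, permutation-invariant law. The controller sees all $M$ sets and then routes the packets.

\begin{cor}\label{cor:route}
In the setting of Theorem~\ref{th:band} or Theorem~\ref{th:cap}, it is delay-optimal to serve by MWA and to route each batch so as to minimize the resulting value of $\sum_n x_n^2$.
\end{cor}

\begin{IEEEproof}
The function $\rho_j(B)=|B|-\ind{D_j\subseteq B}$ is the rank function of a matroid whose bases are the sets $\mathcal N\setminus\{n\}$ with $n\in D_j$. Hence routing the batch amounts to adding $M$ to every queue and subtracting a maximal element of $P(\sum_j\rho_j)$. By Lemma~\ref{l:bal}, some routing minimizes every $z_\ell$. All routings give the same total, and $\sum_\ell z_\ell(\mat x)=\sum_n x_n(x_n+1)/2$. Hence the routings that minimize every $z_\ell$ are exactly those that minimize $\sum_n x_n^2$. By the first extension, the routing operator preserves $\mathcal F$. Use it in place of $\opA$ in the proof of Theorem~\ref{th:band}.
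\end{IEEEproof}

For $M=1$ and no service, this is the optimality of greedy allocation of balls to bins, due to Azar, Broder, Karlin and Upfal \cite{ABKU}.

\section{Systems in Which Optimality Fails}\label{s:neg}

\subsection{Other Access Constraints}
The next lemma turns a preference for imbalance over one slot into the nonexistence of an optimal policy. It holds for any access constraint. We write $(u,v)$ for the state $(u,v,0,\dots,0)$.

\begin{lem}\label{l:neg}
Suppose that $(\opS f)(a,a)>(\opS f)(a+1,a-1)$ for some $f\in\mathcal F$ and $a\ge1$. Suppose also that, with positive probability, the only links present join queues 1 and 2 to server 1. Then, for all sufficiently small $\lambda$, no policy is delay-optimal from the state $(a+1,a)$.
\end{lem}

The proof is in Appendix~\ref{a:neg}. We apply the lemma with an integer $b\ge2$, with $a=b+1$, and with
\begin{equation}\label{e:f}
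f(\mat y)=\begin{cases}1,&\text{if }|\mat y|>2a-b,\text{ or if }|\mat y|=2a-b\text{ and }\max_n y_n\ge a,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
This function belongs to $\mathcal F$ because the sum and the maximum do.

\begin{theor}\label{th:conv}
If $\mathcal J$ is not a band constraint, then there is a system with constraint $\mathcal J$, at most three queues, independent and symmetric servers, and $0<\lambda<1$, in which no policy is delay-optimal from a suitable initial state.
\end{theor}

\begin{IEEEproof}
Consider the minimal sets that do not belong to $\mathcal J$. If they all have size two, they are the edges of a graph whose independent sets form $\mathcal J$. If this graph has no induced path on three vertices, it is a disjoint union of cliques, and $\mathcal J$ is a band constraint. Two cases remain.

\textit{Case 1}: Some minimal set outside $\mathcal J$ has size $b+1\ge3$. Take $N=2$. Link each server of this set to exactly one queue, chosen uniformly and independently, and leave the other servers unlinked. Use the cost \eqref{e:f}. If both queues receive a link, then $b+1$ packets can be served, and the cost is $0$ from both $(a,a)$ and $(a+1,a-1)$. Otherwise one queue can lose $b$ packets and the other loses none. From $(a,a)$ the cost is then $1$. From $(a+1,a-1)$ the least cost is $1$ only if all the links go to queue 2. Hence
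\[
(\opS f)(a,a)=2^{-b}>2^{-b-1}=(\opS f)(a+1,a-1).
\]
The inequality persists if each column is replaced, independently and with small probability, by a uniformly random one. Lemma~\ref{l:neg} then applies.

\textit{Case 2}: After renumbering, $\{1,3\}\in\mathcal J$ and $\{1,2\},\{2,3\}\notin\mathcal J$. Take $N=3$, i.i.d.\ links, any $p,\lambda\in(0,1)$, and the initial state $(3,1,1)$. With positive probability, the first slot has $\Gamma_1=\{1,2,3\}$, $\Gamma_2=\{1\}$ and $\Gamma_3=\{3\}$. The only way to serve three packets leaves $(2,0,0)$, so a policy that minimizes $\E|\mat X(1)|$ must choose it. The conditional mean of $\max_nX_n(1)$ is then $2+\lambda$. Giving servers 1 and 3 to queue 1 leaves $(1,1,1)$ and makes this mean at most $2$. No policy minimizes both costs.
\end{IEEEproof}

\begin{theor}\label{th:capneg}
Let the links be i.i.d., let the cap satisfy $2\le b\le K-2$, and let $N\ge2$. For every $p<1$ sufficiently close to $1$, and all sufficiently small $\lambda$, no policy is delay-optimal from the state $(b+2,b+1)$.
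\end{theor}

\begin{IEEEproof}
Use the cost \eqref{e:f}. For a given connectivity matrix, let $\Delta$ be the least cost attainable from $(a+1,a-1)$ minus the least cost attainable from $(a,a)$. If $\Gamma_1=\mathcal K$ and $\Gamma_2=\emptyset$, then $\Delta=-1$.

Suppose that $\Delta=1$. Queues 1 and 2 each hold at least $b$ packets in both states, so the largest number of packets that can be served is the same in both. This number must be $b$, since otherwise $\Delta=0$. Cost $0$ from $(a,a)$ then requires service at both queues, so $\Gamma_1$ and $\Gamma_2$ are nonempty. If $|\Gamma_1\cup\Gamma_2|>b$, we could use $b+1$ servers with at least one at each queue, which respects the cap. Hence $|\Gamma_1\cup\Gamma_2|=b$. If $|\Gamma_1|\ge2$, giving $\Gamma_1$ to queue 1 and $\Gamma_2\setminus\Gamma_1$ to queue 2 would yield cost $0$ from $(a+1,a-1)$. Hence $|\Gamma_1|=1$. It follows that
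\[
\E\Delta\ \le\ b\binom Kb p^b(1-p)^{2K-b-1}-p^K(1-p)^K .
\]
Since $2K-b-1\ge K+1$, the right side is negative for $p$ close to $1$. Apply Lemma~\ref{l:neg}.
\end{IEEEproof}

\subsection{Dependent Servers}
Band symmetry cannot be weakened to invariance under permutations of whole rows. Consider the Type1 system with $N=K=4$ and the following links. With probability $1/2$ there are none. Otherwise, a uniformly random pair of queues is linked to servers 1 and 2, and the other pair is linked to servers 3 and 4. The queues are statistically identical, and MWA still leaves the most balanced vector in every slot.

\begin{theor}\label{th:dep}
In this system, for all sufficiently small $\lambda>0$, some stationary policy has a strictly smaller long-run average total occupancy, and hence a strictly smaller average delay, than every MWA policy.
\end{theor}

The reason is that the system drains at a lower expected cost from $(3,3,1,1)$ than from the more balanced $(3,2,2,1)$. The proof is in Appendix~\ref{a:neg}.

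\section{Conclusions}\label{s:conc}
We determined which limits on the use of servers are compatible with exact delay optimality. For independent and symmetric servers, they are precisely the band constraints, of which Type1 and Type2 are the two extremes. For i.i.d.\ links and a cap $b$, they are precisely $b=1$, $b=K-1$ and $b=K$. In all of these cases, one flow computation per slot gives an optimal policy.

Theorems~\ref{th:conv} and~\ref{th:capneg} concern the whole class $\mathcal F$. They do not decide whether MWA minimizes the average delay alone when the links are i.i.d.\ and $2\le b\le K-2$. We leave that question open.

\appendices

\section{Proof of Lemma \ref{l:order} and Lemma \ref{l:bal}}\label{a:bal}
\subsection{Proof of Lemma \ref{l:order}}
\begin{IEEEproof}
None of \textbf{D1}--\textbf{D3} increases any $z_\ell$. Conversely, let $\mat z(\mat y)\le\mat z(\mat x)$. If $|\mat y|<|\mat x|$, add one unit to a smallest entry of $\mat y$. This raises $z_\ell(\mat y)$ only for $\ell\le\min_ny_n$, and for these $\ell$ we had
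\[
z_\ell(\mat y)=|\mat y|-N\ell<|\mat x|-N\ell\le z_\ell(\mat x).
\]
By repeating this step and using \textbf{D1}, we may assume that $|\mat y|=|\mat x|$. The sum of the $k$ largest entries of a vector in $\Z_+^N$ is $\min_\ell(k\ell+z_\ell)$, so $\mat x$ majorizes $\mat y$. Muirhead's lemma \cite{MOA} states that an integer vector majorized by another is obtained from it, up to order, by unit transfers from larger to smaller entries. Each such transfer is of type \textbf{D2} or \textbf{D3}.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{l:bal}}
\begin{IEEEproof}
Put $y^\ell_n=(x_n-\ell)^+$, and let $\wedge$ denote the entrywise minimum. By (F1),
\[
z_\ell(\mat x-\mat s)=|\mat y^\ell|-|\mat s\wedge\mat y^\ell|\ \ge\ \max_B\,[y^\ell(B)-\rho(B)]=Z_\ell(\mat x,\rho).
\]
The last equality holds because $\rho$ is nondecreasing, so queues with $x_n<\ell$ can be dropped from $B$. The inequality is tight if $\mat s$ dominates a maximal element of $\{\mat s'\in P(\rho):\mat s'\le\mat y^\ell\}$. These sets grow as $\ell$ decreases. Start from the zero vector at $\ell=\max_nx_n$, and extend it to a maximal element for each smaller $\ell$ in turn. The final vector gives equality for all $\ell$. Since
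\[
W(\mat x,\mat s)=\sum_{\ell\ge0}\big[z_\ell(\mat x)-z_\ell(\mat x-\mat s)\big],
\]
the maximizers of $W$ are exactly the vectors that give equality for all $\ell$.
\end{IEEEproof}

\section{Proof of Lemma \ref{l:cube} and Lemma \ref{l:swap}}\label{a:swap}
\subsection{Proof of Lemma \ref{l:cube}}
\begin{IEEEproof}
Let $d^+(\omega)$ and $d^-(\omega)$ be the numbers of coordinates whose change raises and lowers $\Psi$, respectively. Condition \eqref{e:drift} says that $d^+-d^-\ge\sigma-2\Psi$. We claim that
\begin{equation}\label{e:step}
\Psi(\omega^j)=\Psi(\omega)+1\quad\Longrightarrow\quad d^+(\omega^j)\le d^+(\omega)-1\ \text{ and }\ d^-(\omega^j)\ge d^-(\omega)+1 .
\end{equation}
Suppose that coordinate $i$ raises $\Psi$ at $\omega^j$. Then $i\ne j$. The point $\omega^i$ is adjacent to both $\omega$ and $(\omega^j)^i$, whose values differ by two. Hence $i$ also raises $\Psi$ at $\omega$. Since $j$ does so too, the first inequality follows. The second is the first applied to $-\Psi$.

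Call a path $\omega_v,\omega_{v+1},\dots,\omega_k$ in the cube \emph{rising} if $\Psi(\omega_i)=i$ for all $i$. (In this proof, subscripts number the points of a path.) By \eqref{e:step}, $d^-(\omega_k)\ge k-v$. Hence $d^+(\omega_k)\ge\sigma-k-v>0$ when $k\le w$. Thus every rising path from level $v$ that ends below level $w$ can be continued to level $w$.

Consider a rising path from level $v$ to level $w$, and let $0\le i<w-v$. By \eqref{e:step}, and by \eqref{e:drift} at $\omega_w$,
\begin{align*}
d^+(\omega_{v+i})&\ge d^+(\omega_w)+(w-v-i)\\
&\ge d^-(\omega_w)-i+(\sigma-v-w)\\
&\ge d^-(\omega_{w-i})+(\sigma-v-w)\ >\ d^-(\omega_{w-i})\ \ge\ 1 .
\end{align*}
Summing over all these paths, we obtain
\[
\nu_v=\sum_{\text{paths}}\ \prod_{i=0}^{w-v-1}\frac1{d^+(\omega_{v+i})}
\ \le\ \sum_{\text{paths}}\ \prod_{i=0}^{w-v-1}\frac1{d^-(\omega_{w-i})}\ \le\ \nu_w .
\]
For the equality, start a walk at each point of level $v$ and let it take uniformly random upward steps; it always reaches level $w$. For the last inequality, start a walk at each point of level $w$ and let it take uniformly random downward steps; it reaches level $v$ with probability at most one. If $\nu_v>0$, there is at least one path, and the middle inequality is strict.
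\end{IEEEproof}

\subsection{Proof of Lemma \ref{l:swap}}
\begin{IEEEproof}
Let $\sigma=a+a'$ and $\mat x^{(u)}=(u,\sigma-u,x_3,\dots,x_N)$, so that $\mat x=\mat x^{(a)}$ and $\hat{\mat x}=\mat x^{(a+1)}$. We write $T+e$ and $T-e$ for adding and removing an element.

\textbf{Step 1: Eliminating the other queues.} For $\ell\ge0$ and $T\subseteq\mathcal P$, put
\[
h_\ell(T)=\min_{R\subseteq\{3,\dots,N\}}\big[\hat\rho(T\cup R)+\ell|R|-x(R)\big].
\]
Adding a port to $T$ raises $h_\ell$ by $0$ or $1$. For $\ell\le\ell'$ we have $\ell|R|+\ell'|R'|\ge\ell|R\cup R'|+\ell'|R\cap R'|$. Together with the submodularity of $\hat\rho$, this gives
\begin{equation}\label{e:sub}
h_\ell(T)+h_{\ell'}(T')\ge h_\ell(T\cup T')+h_{\ell'}(T\cap T'),\qquad\ell\le\ell' .
\end{equation}
Taking $\ell=\ell'$ shows that $r_\ell(T)=h_\ell(T)-h_\ell(\emptyset)$ is a matroid rank function on $\mathcal P$. Taking $T'=T+e$ shows that
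\begin{equation}\label{e:mono}
r_\ell(T+e)-r_\ell(T)\ \text{ is nondecreasing in }\ell .
\end{equation}
In particular, $r_\ell(T)$ is nondecreasing in $\ell$. Let $q_\ell(T)=r_\ell(\mathcal P)-r_\ell(T)$, and define
\begin{align}
g_\ell&=\max\{-h_\ell(\emptyset),\ \sigma-2\ell-h_\ell(\mathcal P)\},\notag\\
\psi_\ell(\omega)&=g_\ell+\ell+h_\ell(T(\omega))
=\max\big\{\ell+r_\ell(T(\omega)),\ \sigma-\ell-q_\ell(T(\omega))\big\}.\label{e:psi}
\end{align}
Split the maximum in \eqref{e:Z} according to which of queues 1 and 2 belong to $B$. The sets that contain neither or both contribute $g_\ell$. Therefore
\begin{equation}\label{e:split}
Z_\ell(\mat x^{(u)},\rho_\omega)=g_\ell+\max\big\{0,\ u-\psi_\ell(\omega),\ \sigma-u-\psi_\ell(\bar\omega)\big\}.
\end{equation}

\textbf{Step 2: Reduction to one function on the cube.} We claim that
\begin{equation}\label{e:excl}
\psi_\ell(\omega)+\psi_{\ell'}(\bar\omega)\ge\sigma\qquad\text{for all }\ell,\ell',\omega .
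\end{equation}
By symmetry, assume $\ell\ge\ell'$. Submodularity and \eqref{e:mono} give $q_{\ell'}(T(\bar\omega))\le r_{\ell'}(T(\omega))\le r_\ell(T(\omega))$. Now bound $\psi_\ell(\omega)$ below by the first term of the maximum in \eqref{e:psi}, and $\psi_{\ell'}(\bar\omega)$ by the second. This proves \eqref{e:excl}.

For $u\in\Z$, let $\mat G(u,\omega)$ be the sequence with entries $g_\ell+(u-\psi_\ell(\omega))^+$. It is nonnegative and finitely supported, since $g_\ell\ge0$ vanishes for large $\ell$ and $\psi_\ell\ge\ell$. By \eqref{e:split} and \eqref{e:excl}, one of the two sequences $\mat G(u,\omega)$ and $\mat G(\sigma-u,\bar\omega)$ equals $\mat g=(g_\ell)$, and the other equals $\mat Z(\mat x^{(u)},\rho_\omega)$.

If $\mathcal U$ is empty or contains $\mat g$, then $\delta\equiv0$ and there is nothing to prove. Assume otherwise. The sequence $\mat G(u,\omega)$ is nondecreasing in $u$, equals $\mat g$ for $u\le0$, and belongs to $\mathcal U$ for large $u$. We may therefore define
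\[
\Psi(\omega)=\max\{u\in\Z:\mat G(u,\omega)\notin\mathcal U\},
\]
and we have
\begin{equation}\label{e:ind}
\ind{\mat Z(\mat x^{(u)},\rho_\omega)\in\mathcal U}=\ind{\Psi(\omega)<u}+\ind{\Psi(\bar\omega)<\sigma-u}.
\end{equation}
Changing one coordinate of $\omega$ replaces one port by another, so it changes each $\psi_\ell$ by at most one. Hence $\mat G(u-1,\omega^j)\le\mat G(u,\omega)$ for all $u$, $\omega$ and $j$, which gives $|\Psi(\omega^j)-\Psi(\omega)|\le1$.

\textbf{Step 3: Verification of \eqref{e:drift}.} Fix $\omega$, and put $v=\Psi(\omega)$ and $T=T(\omega)$. Let $I=\{\ell:\psi_\ell(\omega)\le v\}$. This set is finite, and it is nonempty because $\mat G(v+1,\omega)\ne\mat g$. Let $\alpha=\min I$ and $\beta=\max I$. Write $e_j=(j,\omega_j)$ and $e'_j=(j,\bar\omega_j)$, and define
\[
O=\{j:r_\alpha(T+e'_j)>r_\alpha(T)\},\qquad L=\{j:r_\beta(T-e_j)<r_\beta(T)\}.
\]
Submodularity gives $|O|\ge q_\alpha(T)$. The ports $e_j$ with $j\in L$ lie in every basis of $T$ for $r_\beta$, so $|L|\le r_\beta(T)$. Since $\alpha,\beta\in I$, formula \eqref{e:psi} yields
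\begin{equation}\label{e:OL}
|O|-|L|\ \ge\ (\sigma-\alpha-v)-(v-\beta)\ \ge\ \sigma-2v .
\end{equation}
Put $\eta_j=\ind{j\in O}-\ind{j\in L}$. We show that
\begin{equation}\label{e:eta}
\psi_\ell(\omega^j)\ge\min\{\psi_\ell(\omega),v\}+\eta_j\qquad\text{for all }\ell .
\end{equation}
We have
\[
\psi_\ell(\omega^j)-\psi_\ell(\omega)=\big[r_\ell(T-e_j+e'_j)-r_\ell(T-e_j)\big]-\big[r_\ell(T)-r_\ell(T-e_j)\big],
\]
and each bracket is $0$ or $1$. If $j\in O$, the first bracket is $1$ for all $\ell\ge\alpha$, by submodularity and \eqref{e:mono}. If $j\notin L$, the second bracket is $0$ for all $\ell\le\beta$, by \eqref{e:mono}. Recall also that $\psi_\ell(\omega)\ge v+1$ for $\ell\notin I$. There are three cases.
\begin{itemize}
\item If $\eta_j=1$, the difference is $1$ for $\ell\in I$. It is nonnegative for every $\ell$, because $\ell\ge\alpha$ or $\ell\le\beta$.
\item If $\eta_j=0$, then $j\in O$ or $j\notin L$. The difference is nonnegative for $\ell\in I$, and is at least $-1$ elsewhere.
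\item If $\eta_j=-1$, the difference is at least $-1$ for every $\ell$.
\end{itemize}
In each case \eqref{e:eta} holds. It implies $\mat G(v+\eta_j,\omega^j)\le\mat G(v,\omega)$. The right side is not in $\mathcal U$, so $\Psi(\omega^j)\ge v+\eta_j$. Summing over $j$ and using \eqref{e:OL} proves \eqref{e:drift}.

\textbf{Step 4: Conclusion.} By \eqref{e:ind},
\[
\delta(\omega)=\ind{\Psi(\omega)=a}-\ind{\Psi(\bar\omega)=a'-1},\qquad\text{so}\qquad\sum_\omega\delta(\omega)=\nu_a-\nu_{a'-1}.
\]
Lemma~\ref{l:cube}, with $v=a'-1$ and $w=a$, gives (a). In (b) we have $\nu_a>0$. The sum is then positive if $\nu_{a'-1}=0$, and otherwise it is positive by the strict inequality in Lemma~\ref{l:cube}.

In (c), formula \eqref{e:ind} gives $\Psi(\bar\omega^\circ)\ge a'$. Since $\hat\rho(T(\bar\omega^\circ))=0$, we have $r_\ell(T(\bar\omega^\circ))=0$ for all $\ell$. Thus $\bar\omega^\circ$ minimizes every $\psi_\ell$, and hence minimizes $\Psi$. Therefore $\nu_{a'-1}=0$, and $\delta\ge0$ everywhere.
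\end{IEEEproof}

\section{Proof of Lemma \ref{l:band} and Lemma \ref{l:cap}}\label{a:pres}
\subsection{Proof of Lemma \ref{l:band}}
\begin{IEEEproof}
Let $\mat c^\omega$ be obtained from $\mat c$ by exchanging rows 1 and 2 in every band $j$ with $\omega_j=2$. Let $\rho_1,\dots,\rho_m$ be the matroid rank functions of the bands under $\mat c$. For $T\subseteq\mathcal P$ and $R\subseteq\{3,\dots,N\}$, put
\[
\hat\rho(T\cup R)=\sum_{j=1}^m\rho_j\big(\{i:(j,i)\in T\}\cup R\big).
\]
This is a rank function, every port has rank at most one, and $\rho_\omega=\rho_{\mat c^\omega}$. Apply Lemma~\ref{l:swap}(a) and average over $\mat c$. Since $\mat C^\omega$ has the same law as $\mat C$ for every $\omega$, we obtain \eqref{e:goal}.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{l:cap}}
\begin{IEEEproof}
We prove \eqref{e:goal} conditionally on rows $3,\dots,N$ of $\mat C$. The remaining randomness is the pair $\gamma=(\Gamma_1,\Gamma_2)$. Call a vector $\mat y$ \emph{acceptable} if $\mat z(\mat y)\notin\mathcal U$. Call a state \emph{good at $\gamma$} if subtracting some feasible service vector makes it acceptable. By Lemma~\ref{l:bal}, we must show that
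\[
\delta(\gamma)=\ind{\mat x\text{ is good at }\gamma}-\ind{\hat{\mat x}\text{ is good at }\gamma}
\]
has nonnegative mean. We repeatedly use the following consequence of convexity. If $\mat y$ and $\mat y'$ have the same sum, agree outside the first two entries, and satisfy $\max\{y_1,y_2\}\le\max\{y'_1,y'_2\}$, then $\mat y\preceq\mat y'$. In particular, with $\kappa=a-a'+1$,
\begin{equation}\label{e:same}
\mat x-\mat s\preceq\hat{\mat x}-\mat s\qquad\text{whenever }s_1-s_2\le\kappa .
\end{equation}
If $\kappa\ge K-1$, this gives $\delta\ge0$ everywhere. Assume from now on that $\kappa\le K-2$.

\textbf{Step 1: A relaxed system.} Put two pairs in the same \emph{class} if they have the same union $\Gamma_1\cup\Gamma_2$ and the same intersection $\Gamma_1\cap\Gamma_2$. The probability of a pair depends only on its number of links, $|\Gamma_1|+|\Gamma_2|$, and so is constant on each class.

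Remove the cap from queues 1 and 2 only, and let $\delta^\circ$ be the analogue of $\delta$ in this relaxed system. Fix $\gamma$ and take $m=K$. Regard the port $(k,i)$ as a queue that is linked to server $k$ alone if $k\in\Gamma_i$, and to no server otherwise. Let $\hat\rho$ be the rank function of the system formed by these ports and the capped queues $3,\dots,N$. Then $\rho_\omega$ is the rank function of the relaxed system after the first two entries have been exchanged in every column $k$ with $\omega_k=2$. As $\omega$ varies, every member of the class of $\gamma$ occurs equally often. Hence Lemma~\ref{l:swap} applies to $\delta^\circ$ on each class. In particular, $\delta^\circ$ has a nonnegative sum on each class.

\textbf{Step 2: The effect of the cap.} Call $\gamma$ \emph{critical} if $\mat x$ is good at $\gamma$ in the relaxed system but not in the original one. At all other pairs, $\delta\ge\delta^\circ$. The only service vectors that the relaxation can add are $K\mat e_1$ and $K\mat e_2$. So at a critical pair there is an $i\in\{1,2\}$ such that $\Gamma_i=\mathcal K$ and $\mat x-K\mat e_i$ is acceptable.

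Suppose that the other queue $i'\in\{1,2\}$ had a link. Then $(K-1)\mat e_i+\mat e_{i'}$ would be feasible under the cap. It would leave a vector $\preceq\mat x-K\mat e_i$, because $x_i-K<x_{i'}$, and the pair would not be critical. Thus only $\gamma_1=(\mathcal K,\emptyset)$ and $\gamma_2=(\emptyset,\mathcal K)$ can be critical. Both lie in one class $\mathcal C_0$, whose members have $K$ links. On every other class, $\delta$ has a nonnegative sum.

If no pair is critical, we are done. Otherwise $\mat x-K\mat e_1$ is acceptable, because $\mat x-K\mat e_1\preceq\mat x-K\mat e_2$. Lemma~\ref{l:swap}(c), applied at $\gamma_1$, shows that $\delta^\circ\ge0$ throughout $\mathcal C_0$. Also $\delta(\gamma_2)\ge0$ by \eqref{e:same}. Hence the sum of $\delta$ on $\mathcal C_0$ is at least $\delta(\gamma_1)$. It remains to treat the case $\delta(\gamma_1)=-1$. For this, it suffices to find another class with $K$ links on which the sum of $\delta$ is at least one.

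\textbf{Step 3: A compensating class.} Let $\delta(\gamma_1)=-1$. Then $\mat x$ is not good at $\gamma_1$, but some assignment at $\gamma_1$, with service vector $\mat s$, makes $\hat{\mat x}-\mat s$ acceptable. Here $s_2=0$, and $\kappa<s_1\le K-1$ by \eqref{e:same}. Let $J$ be the set of servers given to queue 1. Choose $J'\subset J$ with $|J'|=\kappa$, a server $k\in J'$, and a server $k'\notin J$. Put
\[
\gamma^*=\Big(J',\ \big(\mathcal K\setminus(J'\cup\{k'\})\big)\cup\{k\}\Big).
\]
This pair has $K$ links, and its union has $K-1$ servers. Therefore its class is not $\mathcal C_0$, and $\delta=\delta^\circ$ on its class.

The state $\mat x$ is good at $\gamma^*$. Indeed, give $J'$ to queue 1 and $J\setminus J'$ to queue 2, and keep the rest of the assignment. The first two entries become $(a'-1,\,a+1-s_1)$, so the result is a permutation of $\hat{\mat x}-\mat s$.

The state $\hat{\mat x}$ is not good at $\gamma^*$. Suppose to the contrary that $\hat{\mat x}-\mat s'$ is acceptable for some $\mat s'$ feasible at $\gamma^*$. Then $s'_1\le\kappa$ and $s'_1+s'_2\le K-1$. Moving all the servers of queue 2 to queue 1 gives an assignment that is feasible at $\gamma_1$. Applied to $\mat x$, it leaves the first two entries $(a-s'_1-s'_2,\,a')$. Both are at most $a+1-s'_1$, so the resulting vector is $\preceq\hat{\mat x}-\mat s'$. Then $\mat x$ would be good at $\gamma_1$, which is a contradiction.

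Thus $\delta^\circ(\gamma^*)=1$. By Lemma~\ref{l:swap}(b), the sum of $\delta$ on the class of $\gamma^*$ is a positive integer, as required.
\end{IEEEproof}

\section{Proof of Lemma \ref{l:neg} and Theorem \ref{th:dep}}\label{a:neg}
\subsection{Proof of Lemma \ref{l:neg}}
\begin{IEEEproof}
Let $V=\opA\opS\opA f$. Then $V(\mat y)$ is the least expected value of $f(\mat X(2))$, given that the service in slot 1 leaves $\mat y$. It is continuous in $\lambda$ and equals $(\opS f)(\mat y)$ at $\lambda=0$. Hence $V(a,a)>V(a+1,a-1)$ for small $\lambda$.

Suppose that $\pi$ is delay-optimal from $(a+1,a)$. Consider the event that slot 1 has only the two stated links. On this event, the service can leave $(a,a)$, $(a+1,a-1)$ or $(a+1,a)$. Since $\pi$ minimizes $\E\sum_nX_n(1)^2$, it almost surely leaves $(a,a)$. Modify $\pi$ on this event so that it leaves $(a+1,a-1)$ and then minimizes $\opA f$ in slot 2. The modification strictly decreases $\E f(\mat X(2))$, which is a contradiction.
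\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:dep}}
\begin{IEEEproof}
The sequence $\mat z(\mat y)$ determines $\mat y\in\Z_+^N$ up to order. By Lemma~\ref{l:bal} and symmetry, the sorted queue vector therefore has the same law under all MWA policies. Fix a stationary MWA policy $\pi$.

First let $\lambda=0$, and let $H_0(\mat x)=\E_{\mat x}\sum_{t\ge0}|\mat X(t)|$ under $\pi$. A nonzero state persists for two slots on average. Hence $H_0(\mat x)$ equals $2|\mat x|$ plus the mean value of $H_0$ after service, taken over the three ways of pairing the queues. This gives $H_0(1,0,0,0)=2$, $H_0(1,1,0,0)=4$, $H_0(1,1,1,1)=8$, and
\begin{align*}
H_0(2,2,0,0)&=8+\tfrac13H_0(1,1,0,0)=\tfrac{28}3,\\
H_0(2,1,1,0)&=8+\tfrac23H_0(1,0,0,0)=\tfrac{28}3,\\
H_0(3,3,1,1)&=16+\tfrac13H_0(2,2,0,0)+\tfrac23H_0(1,1,1,1)=\tfrac{220}9,\\
H_0(3,2,2,1)&=16+\tfrac23H_0(2,1,1,0)+\tfrac13H_0(1,1,1,1)=\tfrac{224}9 .
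\end{align*}
Let $\mat x^\circ=(5,1,3,3)$. With probability $1/12$, servers 1 and 2 are linked to queues 1 and 2. In state $\mat x^\circ$, the policy $\pi$ then leaves $(3,1,2,2)$. Let $\pi'$ leave $(3,1,3,1)$ instead, and agree with $\pi$ in every other situation.

Now let $0<\lambda\le1/16$. Under either policy, a nonempty system serves at least one packet in every slot that has links. Couple the arrivals monotonically in $\lambda$. Then $|\mat X(t)|$ is bounded pathwise by one single-server queue, independent of $\lambda$, with service probability $1/2$ and Binomial$(4,1/16)$ arrivals. That queue has bounded increments and drift $-1/4$ away from zero. Consequently, each policy has a unique stationary law, and this law has all moments finite. Moreover, the time $\tau=\min\{t\ge0:\mat X(t)=\mat 0\}$ and the cost accumulated before it are bounded by integrable random variables that do not depend on $\lambda$. The means of these bounds are $O(1+|\mat X(0)|^2)$.

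Let $Q_\lambda$ and $Q'_\lambda$ be the average occupancies under $\pi$ and $\pi'$. Under $\pi$, put
\[
H_\lambda(\mat x)=\E_{\mat x}\sum_{t<\tau}\big(|\mat X(t)|-Q_\lambda\big).
\]
The renewal-reward formula and dominated convergence give $Q_\lambda\to0$, and $H_\lambda(\mat x)\to H_0(\mat x)$ for each $\mat x$, as $\lambda\to0$. The function $H_\lambda$ grows at most quadratically, and under $\pi$ it satisfies
\[
Q_\lambda+H_\lambda(\mat x)=|\mat x|+\E_{\mat x}H_\lambda(\mat X(1)).
\]
Averaging this identity over the stationary law $\mu'$ of $\pi'$ gives
\[
Q'_\lambda-Q_\lambda=\frac{\mu'(\mat x^\circ)}{12}\Big[(\opA H_\lambda)(3,1,3,1)-(\opA H_\lambda)(3,1,2,2)\Big].
\]
The bracket tends to $-4/9$ as $\lambda\to0$. Also $\mu'(\mat x^\circ)>0$, because $\mat x^\circ$ can be reached from the empty state in five slots without links. Hence $Q'_\lambda<Q_\lambda$ for all small $\lambda>0$. The statement about delay follows from Little's law.
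\end{IEEEproof}

\end{document}
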